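\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title[The Exact Approximation Ratio for Learning the Sch\"onberg Measure]{The Exact Approximation Ratio of Particle Methods for Learning the Sch\"onberg Measure of Radial Basis Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-convex problem of learning a radial kernel by moving equally weighted particles that represent its Sch\"onberg measure. Let $\ell$ be the length of the interval containing the particles times the squared diameter of the data, and let $q=(e^{\ell}-1)/\ell$. For arbitrary data, arbitrary labels, and any smooth convex loss on pairs of samples, we prove that every local minimum in the mean-field regime is a \emph{global} minimum after the pairs are reweighted by a function of their distance with values in $[1,q]$. Consequently, the excess risk of a local minimum is at most $q$ times the optimum. For the quadratic kernel-target alignment loss, the factor improves to $(q+1)^2/(4q)$. We then show that the projected particle Langevin method attains these factors up to an additive error $\epsilon$, from every initialization, with a number of particles and iterations that is polynomial in $1/\epsilon$ and independent of the dimension. Both factors are exact for every $\ell$: reaching a smaller one can require a number of iterations exponential in the inverse temperature. The proofs rest on a decomposition of exponential sums into sums with a maximal number of zeros, and on a sharp inequality for generalized Vandermonde determinants with interlacing nodes.
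\end{abstract}

\maketitle

\section{Introduction}

Radial basis functions that are positive definite in every dimension are exactly the scale mixtures of Gaussians \cite{Sch}. Choosing such a kernel therefore amounts to choosing a measure on the half-line, its Sch\"onberg measure. Khuzani, Ye, Napel, and Xing \cite{KYNX} proposed to learn this measure by representing it with $N$ equally weighted particles and running a projected Langevin method on their positions. Their analysis concerns the consistency of the exact minimizers, the mean-field limit on a bounded time interval, and the steady state of the limiting equation. It leaves open how good a kernel the method returns in a feasible number of iterations.

The obstacle is that the risk, although convex in the measure, is not convex in the positions. Particles settle in the wells of a potential, and at low temperature almost no mass passes from one well to another. Moreover, the correlation of two class labels is rarely a scale mixture of Gaussians in the distance. The model is thus misspecified, and we shall see that suboptimal local minima do occur.

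In this paper we determine exactly how suboptimal they can be. The answer depends on a single number $\ell$, the length of the interval containing the particles times the squared diameter of the data. It is derived from the following property of Laplace transforms. \emph{Every signed measure on $[0,1]$ can be multiplied by a function with values in $[1,(e^\ell-1)/\ell]$ so that all local minimizers of its Laplace transform on a given interval of length $\ell$ become global minimizers.} The range of the multiplier does not depend on the number of wells. A quantitative form of this property also controls approximate local minima, and yields a polynomial-time guarantee for the method of \cite{KYNX} with the best possible approximation factor.

\subsection{Related works}
Kernel learning by alignment with the labels is studied in \cite{CMR,SD}, and mixtures of a continuum of base kernels in \cite{AMP}. Our subject is the particle method of \cite{KYNX}, which is an instance of the mean-field Langevin dynamics used to model two-layer networks \cite{MMN}. The general convergence theory of these dynamics \cite{Chi,NWS,SWN} relies on a logarithmic Sobolev constant whose lower bound is exponentially small in the inverse temperature $\beta$. The entropic bias forces $\beta$ to grow with the accuracy $1/\epsilon$, so the resulting running time is exponential in $1/\epsilon$. For the present problem we show that an exponential dependence on $\beta$ is unavoidable below an explicit approximation factor, and that at this factor a time horizon proportional to $\log^2\beta$ suffices.

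For the quadratic loss and a well-specified model, the excess risk is a squared maximum mean discrepancy (MMD). Arbel \emph{et al.} \cite{AKSG} prove convergence of the MMD gradient flow under a condition on its trajectory. Chizat \emph{et al.} \cite{CCCF} obtain global rates for the Coulomb kernel and local rates for smoother Riesz kernels. The closest landscape result is due to Logarajah, Knoblauch, and Sharrock \cite{LKS}. They use total positivity to show that local minima of the one-dimensional Gaussian MMD are accurate once there are enough particles, and they treat other totally positive kernels when the target is atomic. Related interpolation certificates appear in \cite{SRR}. In \cite{LKS} the weights are optimized along with the positions, and the target is itself a probability measure, so that the optimal value over all measures is zero. Here the weights are fixed, the loss and the labels are arbitrary, and the question is the ratio between local and global optimal values.

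Our dynamical argument follows the principle of Jin \emph{et al.} \cite{Jin} that an iteration which fails to decrease the objective cannot move far. Yamamoto, Kim, and Suzuki \cite{YKS} extend perturbed gradient descent to measures, using Hessian-guided noise. They assume that the spatial Hessian of the first variation is small whenever the gradient is small, which excludes the saddles met here. These are of the splitting type considered in \cite{LWW}.

Several ingredients of the proof have classical origins. Lemma \ref{L:dec} combines the ideas behind the representation of non-negative functions in Chebyshev systems \cite{KS} and the conformal decomposition into elementary vectors \cite{Roc}. Lemma \ref{L:det} collects standard identities for the Harish-Chandra--Itzykson--Zuber integral. The monotonicity of determinant ratios in Step 2 of the proof of Lemma \ref{L:sharp} is due to Khare and Tao \cite{KT}; we rederive it by zero counting for B-splines in the manner of \cite{CS}. To our knowledge, the reweighting theorem and the sharp inequality of Lemma \ref{L:sharp} are new.

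\subsection{Paper Outline}
\begin{itemize}
\item \emph{The kernel learning problem}: Section \ref{S:pre} defines the risk and the particle method.
\item \emph{Theoretical results}: Section \ref{S:main} states the reweighting theorem, its consequences for local minima and for the algorithm, and the matching lower bounds.
\item \emph{Proofs}: Appendix \ref{S:A} derives the theorems from several lemmas, which are proved in Appendix \ref{S:B}.
\end{itemize}

\section{Preliminaries and the Optimization Problem for Kernel Learning}\label{S:pre}

\subsection{Radial kernels and pairwise risks}
Let $\Xi=[a,b]$ with $0\le a<b$. A probability measure $\mu$ on $\Xi$ defines the radial kernel $K_\mu(\|\bm x-\tilde{\bm x}\|_2^2)$, where
\[
K_\mu(r)\df\int_\Xi e^{-\xi r}\mu(\mathrm d\xi).
\]
An observation is a random pair of labeled points $\omega=(\bm x,y,\tilde{\bm x},\tilde y)$, and we write $r=\|\bm x-\tilde{\bm x}\|_2^2$. The law of $\omega$ is arbitrary. It may describe two independent draws from a population, or a uniformly chosen pair of distinct training samples. Given a loss $L(k;\omega)$ for assigning the kernel value $k$ to the pair, the risk is
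\[
F(\mu)\df\E\big[L(K_\mu(r);\omega)\big].
\]
The objective of \cite{KYNX} corresponds, up to a constant factor, to the \emph{alignment loss}
\begin{equation}\label{E:align}
L(k;\omega)=\frac{(k-\gamma y\tilde y)^2}{2(1+\gamma)},\qquad y,\tilde y\in\{-1,1\},\quad\gamma>0 .
\end{equation}
We measure the risk in excess of that of the best function of the distance:
\[
\cE(\mu)\df F(\mu)-\E\Big[\inf_{k\in\R}\E[L(k;\omega)\mid r]\Big],\qquad \cE_*\df\min_\mu\cE(\mu).
\]
The minimum is over all probability measures on $\Xi$. The model is well specified when $\cE_*=0$. For a bounded positive function $h$ on the range of $r$, we also define the reweighted risk
\[
F_h(\mu)\df\E\big[h(r)L(K_\mu(r);\omega)\big].
\]
Up to normalization, $F_h$ is the risk under a new distribution of distances, with the conditional law of $\omega$ given $r$ unchanged.

\subsection{The projected particle Langevin method}
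The first variation of $F$ at $\mu$ is the potential
\[
V_\mu(\xi)\df\E[V_\mu(\xi;\omega)],\qquad V_\mu(\xi;\omega)\df L'(K_\mu(r);\omega)\,e^{-\xi r}.
\]
Let $\Pi$ be the projection onto $\Xi$, and let $\mu_k=\frac1N\sum_{i=1}^N\delta_{\xi_k^i}$. The particles evolve by
\begin{equation}\label{E:alg}
\xi^i_{k+1}=\Pi\Big(\xi^i_k-\eta\,V'_{\mu_k}(\xi^i_k;\omega_k)+\sqrt{2\eta/\beta}\;\zeta^i_k\Big),\qquad i=1,\dots,N,
\end{equation}
where the $\omega_k$ are copies of $\omega$, the $\zeta_k^i$ are standard Gaussians, and all of them are independent. This is the iteration of \cite[Section 3.3]{KYNX}, that is, the version without a Wasserstein constraint. We write it in the mean-field normalization, so that the step size and inverse temperature of \cite{KYNX} are $N\eta$ and $N\beta$.

\section{Main Results}\label{S:main}

\subsection{Assumptions}
The following conditions are in force throughout.
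\begin{itemize}
\item[\textbf{(A.1)}] The features lie in a set of diameter at most one, so that $r\in[0,1]$.
\item[\textbf{(A.2)}] The loss $L(\cdot\,;\omega)$ is non-negative, convex, and twice continuously differentiable on $\R$. On $[0,1]$ it satisfies $|L'|\le1$ and $L''\le 1$. Moreover, $\E[L(0;\omega)]<\infty$.
\end{itemize}
The numerical bounds are normalizations. Features of diameter $D$ are reduced to \textbf{(A.1)} by replacing $\Xi$ with $D^2\Xi$, and a loss with bounded first and second derivatives can be rescaled. We set
\begin{equation}\label{E:q}
\ell\df b-a,\qquad q\df\frac{e^\ell-1}{\ell},\qquad \kappa\df\frac{(q+1)^2}{4q},
\end{equation}
and denote by $\cH$ the set of Borel functions $h:[0,1]\to[1,q]$. The letter $C$ stands for constants that depend only on $\ell$, and $t_\pm=\max\{\pm t,0\}$.

\subsection{Local minima are global minima of a reweighted risk}
Our first result is a statement about Laplace transforms.

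\begin{theorem}\textsc{(Reweighting Theorem)}\label{T:rew}
Let $\sigma$ be a signed measure on $[0,1]$ of total variation at most one, and let
\[
V(\xi)=\int e^{-\xi r}\sigma(\mathrm dr),\qquad V_h(\xi)=\int e^{-\xi r}h(r)\,\sigma(\mathrm dr).
\]
There exists $h\in\cH$ such that every local minimizer of $V$ on $\Xi$ is a global minimizer of $V_h$ on $\Xi$. More precisely, $U\df V_h-\min_\Xi V_h$ satisfies
\begin{align}
U(\xi)&\le \ell^2e^\ell\,(V''(\xi))_-+C|V'(\xi)|^{1/2}\qquad\text{for all }\xi\in\Xi,\label{E:int}\\
U(a)&\le \ell e^\ell\,(V'(a))_-,\qquad U(b)\le \ell e^\ell\,(V'(b))_+ .\label{E:bdy}
\end{align}
\end{theorem}

Appendix \ref{A:rew} contains the proof. To apply the theorem, we quantify the failure of a particle to sit at the bottom of a well.

\begin{definition}\textsc{(Stability)}\label{D:stab}
Let $0\le\delta\le\min\{1,\ell/3\}$. A point $\xi\in\Xi$ is \emph{$\delta$-unstable} for $\mu$ if one of the following holds:
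\begin{itemize}
\item[(a)] $V_\mu'(\xi)>\delta$ and $\xi>a+\delta$;
\item[(b)] $V_\mu'(\xi)<-\delta$ and $\xi<b-\delta$;
\item[(c)] $V_\mu''(\xi)<-\delta$ and $a+\delta<\xi<b-\delta$.
\end{itemize}
We write $u_\delta(\mu)$ for the $\mu$-measure of these points, and call $\mu$ \emph{stable} if $u_0(\mu)=0$.
\end{definition}

Every local minimizer of $F$ with respect to small displacements of mass, that is, in the $\infty$-Wasserstein metric, is stable. Otherwise, moving a little mass to a nearby point of lower potential would decrease $F$.

\begin{theorem}\textsc{(Approximation Ratio of Local Minima)}\label{T:loc}
The following assertions hold.
\begin{itemize}
\item[(i)] Every stable measure $\mu$ is a global minimizer of $F_h$ for some $h\in\cH$, and $\cE(\mu)\le q\,\cE_*$.
\item[(ii)] If $(\xi^1,\dots,\xi^N)$ is a local minimizer of the $N$-particle risk on $\Xi^N$, then its empirical measure satisfies $\cE(\mu)\le q\,\cE_*+\ell^2e^\ell/N$.
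\item[(iii)] For every $\mu$ and every $\delta$ as in Definition \ref{D:stab}, we have $\cE(\mu)\le q\,\cE_*+C\big(\sqrt\delta+u_\delta(\mu)\big)$.
\end{itemize}
For the alignment loss \eqref{E:align}, the term $q\,\cE_*$ can be replaced by $\kappa\,\cE_*$ in all three bounds.
\end{theorem}

This theorem is proved in Appendix \ref{A:loc}.

\subsection{Polynomial-time learning and optimality of the ratio}
The particle method attains the same factors.

\begin{theorem}\textsc{(Non-asymptotic Guarantee)}\label{T:alg}
There is a constant $C=C(\ell)$ with the following property. Let $\epsilon\in(0,1)$, and suppose that
\[
\beta\ge C\epsilon^{-21},\qquad 0<\eta\le1/\beta,\qquad N\ge C\epsilon^{-2}\beta\log\beta .
\]
Then, for every initial configuration and every $k$ with $k\eta\ge C\epsilon^{-9}\log^2\beta$, the iteration \eqref{E:alg} satisfies
\[
\E[\cE(\mu_k)]\le q\,\cE_*+\epsilon .
\]
For the alignment loss, $\E[\cE(\mu_k)]\le\kappa\,\cE_*+\epsilon$.
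\end{theorem}

\begin{theorem}\textsc{(Optimality of the Ratio)}\label{T:low}
Fix any interval $\Xi$ and any $q'<q$. There exist a law of $\omega$ and a loss satisfying \textbf{(A.1)}--\textbf{(A.2)}, and a constant $c>0$, such that:
\begin{itemize}
\item[(i)] The point mass $\delta_b$ is stable, and $\cE(\delta_b)>q'\cE_*$.
\item[(ii)] For all $N\ge1$, $\beta\ge1/c$, $\eta\le1/\beta$, and all initial positions in $[b-c,b]$,
\[
\Prob\Big(\cE(\mu_k)\ge q'\cE_*+c\ \text{ for all }k\le e^{c\beta}\Big)\ge1-e^{-c\beta}.
\]
\end{itemize}
If $q'<\kappa$, the example can be taken to be the alignment loss, with a suitable $\gamma$, on a uniformly chosen pair of distinct points from a finite labeled sample.
\end{theorem}

The proofs are in Appendices \ref{A:alg} and \ref{A:low}. Four remarks are in order.

First, the choice $\beta=C\epsilon^{-21}$ and $\eta=1/\beta$ makes the numbers of particles, iterations, and observed pairs polynomial in $1/\epsilon$. None of them depends on the dimension or on the distribution of the data. We have not optimized the exponents. The bound is uniform in time and as $N\to\infty$ and $\eta\to0$, so it is inherited by every mean-field limit of \eqref{E:alg}.

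Second, in the well-specified case the method converges to the global optimum in polynomial time. For instance, suppose that $\E[\gamma y\tilde y\mid r]=K_\nu(r)$ for a probability measure $\nu$ on $\Xi$. Then $\cE(\mu)$ is a multiple of the squared MMD between $\mu$ and $\nu$ for the analytic kernel $\E[e^{-(\xi+\xi')r}]$. No sparsity, separation, or density assumption on $\nu$ is needed.

Third, the cost of local optimization is modest for the alignment loss when $\ell$ is moderate. We have $\kappa=1+\ell^2/16+O(\ell^3)$ as $\ell\to0$, while $\kappa<1.08$ for $\ell=1$ and $\kappa<2.14$ for $\ell=3$. For large $\ell$ we have $\kappa\sim e^\ell/(4\ell)$, and Theorem \ref{T:low} shows that this growth is real. That theorem also shows that the range $[1,q]$ in Theorem \ref{T:rew} cannot be shortened.

Fourth, Theorem \ref{T:low} is a statement about the particle method under a worst-case initialization. It is not a hardness result for minimizing $F$, which can also be done by convex programming over weights on a grid.

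\section{Conclusions}
Every local minimum of the mean-field risk for the Sch\"onberg measure solves the learning problem exactly for a boundedly reweighted distribution of distances. This gives the worst-case approximation ratio $(e^\ell-1)/\ell$ for convex losses, and the smaller ratio $\kappa$ for kernel-target alignment. The projected particle Langevin method reaches these ratios in polynomial time, and can need exponentially many iterations in $\beta$ to improve on them. Our argument uses that the scale parameter is one-dimensional. It does not cover anisotropic kernels or an active Wasserstein constraint.

\appendix

\section{Proof of Main Results}\label{S:A}

\noindent\textbf{Notations.} In the appendices, the scalars $x$ and $y$ denote points of $\Xi$. For a finite multiset $S=\{s_1,\dots,s_m\}$, let
\[
P_S(x)=\prod_j(x-s_j),\qquad \Delta(S)=\prod_{i<j}(s_j-s_i),\qquad \Sigma S=\sum_js_j .
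\]
Unions of multisets keep multiplicities. We write $Z\prec T$ if $|T|=|Z|+1$ and the points interlace, that is, $t_0\le z_1\le t_1\le\dots\le z_m\le t_m$. Equivalently, every half-line $(-\infty,x]$ contains either equally many points of $T$ and $Z$, or one more point of $T$. For $|S|=|R|=m$, define
\[
I(S;R)\df(-1)^{m(m-1)/2}\Big(\prod_{j=0}^{m-1}j!\Big)\frac{\det\big(e^{-s_jr_l}\big)_{j,l}}{\Delta(S)\Delta(R)},\qquad I(\emptyset;\emptyset)\df1 .
\]
The determinant is alternating in each group of variables. Hence $I$ extends to an entire function that is symmetric in each group, and $I(S;R)=I(R;S)$.

\subsection{Proof of Theorem \ref{T:rew}}\label{A:rew}
By Rolle's theorem, a sum $f(x)=\sum_{l=0}^mf_le^{-r_lx}$ with distinct exponents and non-zero coefficients has at most $m$ real zeros, counted with multiplicity. We call $f$ \emph{elementary} if it has $m$ zeros in $\Xi$. We use three lemmas, which are proved in Appendix \ref{S:B}.

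\begin{lemma}\textsc{(Decomposition into Elementary Sums)}\label{L:dec}
Let $g(x)=\sum_rg_re^{-rx}$ be a finite sum with non-zero coefficients. Then $g$ is a finite sum of elementary sums $f(x)=\sum_rf_re^{-rx}$, each using a subset of the exponents of $g$, such that $f_rg_r\ge0$ for all $r$ and $fg\ge0$ on $\Xi$.
\end{lemma}

\begin{lemma}\textsc{(Determinant Identities)}\label{L:det}
\begin{itemize}
\item[(i)] Let $|Z|=m$, let $R=\{r_0,\dots,r_m\}$ have distinct points, and put $R^l=R\setminus\{r_l\}$. Then
\begin{equation}\label{E:exp}
\frac{P_Z(x)}{m!}\,I(Z\cup\{x\};R)=\sum_{l=0}^m\frac{I(Z;R^l)}{\prod_{k\ne l}(r_k-r_l)}\,e^{-r_lx}.
\end{equation}
\item[(ii)] If $T$ has $m+1$ distinct points, then there is a probability measure $\nu_T$, concentrated on sets $S\prec T$ with distinct points, such that for all $R$ with $|R|=m$,
\begin{equation}\label{E:branch}
I(T;R\cup\{0\})=\int I(S;R)\,\nu_T(\mathrm dS).
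\end{equation}
\item[(iii)] If $R$ has distinct points and $|R|=|S|+1$, then $s\mapsto I(S\cup\{s\};R)$ is the Laplace transform of a non-zero positive measure on $[\min R,\max R]$. In particular, $I>0$ whenever one of its two arguments has distinct points.
\end{itemize}
\end{lemma}

\begin{lemma}\textsc{(Sharp Inequality for Interlacing Nodes)}\label{L:sharp}
Let $Z\prec T$ be multisets in $\Xi$ with $|Z|=m\ge1$, and let $Q\subset(0,1]$ have $m-1$ distinct points. The function
\[
\rho(u)\df\frac{I(T;Q\cup\{u,0\})}{I(Z;Q\cup\{u\})}
\]
satisfies $\rho(u)\le q\,\rho(v)$ for all $u,v\in(0,1]\setminus Q$.
\end{lemma}

\emph{Step 1: Reweighting one elementary sum.}
Let $f=\sum_{l=0}^mf_le^{-r_lx}$ be elementary, with exponents $R\subset(0,1]$ and zero multiset $Z$. Let $T$ be a multiset in $\Xi$ with $Z\prec T$. We claim that there are numbers $h_l\in[1,q]$ and a function $U_f$ such that
\begin{equation}\label{E:elem}
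U_f'(x)=\sum_lh_lf_le^{-r_lx},\qquad U_f=\theta\,f\,\frac{P_T}{P_Z}\quad\text{with }0<\theta(x)\le e^\ell\text{ on }\Xi .
\end{equation}
The exponents and zeros determine $f$ up to a scalar, so we may assume that $f$ is the function \eqref{E:exp}. Put
\[
W(x)=\frac{P_T(x)}{(m+1)!}\,I(T\cup\{x\};R\cup\{0\}),\qquad w_l=\frac{I(T;R^l\cup\{0\})}{I(Z;R^l)}.
\]
Applying \eqref{E:exp} to $T$ and $R\cup\{0\}$ and differentiating gives $W'(x)=\sum_lw_lf_le^{-r_lx}$. For $l\ne l'$, Lemma \ref{L:sharp} with $Q=R\setminus\{r_l,r_{l'}\}$ gives $w_l\le qw_{l'}$. We therefore set $h_l=w_l/\min_kw_k$ and $U_f=W/\min_kw_k$. Then $h_l\in[1,q]$, and
\[
\theta(x)=\frac{1}{(m+1)\min_kw_k}\cdot\frac{I(T\cup\{x\};R\cup\{0\})}{I(Z\cup\{x\};R)}>0 .
\]
To bound $\theta$, let $\tau=\Sigma T-\Sigma Z$. Every $S\prec T$ satisfies
\[
\sum_{j=1}^m(s_j-z_j)_+\le\sum_{j=1}^m(t_j-z_j)\le\tau-a,\qquad
\sum_{j=1}^m(z_j-s_j)_+\le\sum_{j=1}^m(z_j-t_{j-1})\le b-\tau .
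\]
If $R'\subset(0,1]$ has $m$ distinct points, then Lemma \ref{L:det}(iii) gives $-1\le\partial_{s_j}\log I(S;R')\le0$. By \eqref{E:branch}, and by continuity when $T$ has repeated points,
\[
e^{-(\tau-a)}\le\frac{I(T;R'\cup\{0\})}{I(Z;R')}\le e^{b-\tau}.
\]
Thus $\min_kw_k\ge e^{-(\tau-a)}$. Adjoining $x\in\Xi$ to both $Z$ and $T$ preserves the interlacing and the value of $\tau$, so the last factor in $\theta(x)$ is at most $e^{b-\tau}$. This proves \eqref{E:elem}.

\emph{Step 2: Finitely supported $\sigma$.}
An atom at $r=0$ only adds a constant to $V$, and we discard it. If nothing remains, we take $h=1$. Otherwise $g\df V'=\sum_rg_re^{-rx}$ is a non-zero sum with exponents in $(0,1]$. Let $x_1<\dots<x_p$ be the local minimizers of $V$ on $\Xi$, including any endpoints that qualify. Between $x_i$ and $x_{i+1}$ there is exactly one local maximizer $y_i$, and $g$ changes sign there. Define
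\[
A(x)=\prod_{i=1}^p(x-x_i),\qquad B(x)=\prod_{i=1}^{p-1}(x-y_i),\qquad \Psi=g\,\frac AB .
\]
The function $\Psi$ is entire and vanishes at every $x_i$. Apart from finitely many points, $g$ and $A/B$ have the same sign on $\Xi$. Hence $\Psi\ge0$ on $\Xi$.

Decompose $g$ by Lemma \ref{L:dec}. Each summand $f$ satisfies $fg\ge0$ on $\Xi$. It therefore vanishes at every $y_i$, and $fA/B\ge0$ on $\Xi$. Let $Z$ be its zero multiset. Form $T$ from $Z$ by deleting one copy of each $y_i$ and adjoining one copy of each $x_i$. Since the $x_i$ and $y_i$ alternate, $Z\prec T$. Also $P_T/P_Z=A/B$. Step 1 now gives $0\le U_f\le e^\ell fA/B$ on $\Xi$. The sum $U$ of the functions $U_f$ thus satisfies
\begin{equation}\label{E:UPsi}
0\le U\le e^\ell\,\Psi\quad\text{on }\Xi .
\end{equation}
For each exponent $r$, the coefficients $f_r$ have a common sign and add up to $g_r$. Consequently $U'=\sum_rh(r)g_re^{-rx}$, where $h(r)$ is a convex combination of numbers in $[1,q]$. Set $h=1$ elsewhere. Then $U'=V_h'$, and \eqref{E:UPsi} together with $\Psi(x_1)=0$ shows that $U=V_h-\min_\Xi V_h$.

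\emph{Step 3: Bounding $\Psi$.}
Because the zeros of $A$ and $B$ alternate,
\[
\frac{B(x)}{A(x)}=\sum_{i=1}^p\frac{c_i}{x-x_i},\qquad c_i>0,\qquad\sum_ic_i=1 .
\]
Since $g/\Psi=B/A$, we obtain on $\Xi$, first away from the zeros of $\Psi$ and then everywhere by continuity,
\begin{equation}\label{E:wr}
g\Psi'-g'\Psi=\Psi^2\sum_i\frac{c_i}{(x-x_i)^2}\ge\frac{\Psi^2}{\ell^2}.
\end{equation}
Consider the complex circle of radius $\ell$ around the midpoint of $\Xi$. On this circle $|g|\le e^{\ell/2}$. Also $|B/A|\ge2/(3\ell)$ there, because $\operatorname{Re}\,(1-w)^{-1}\ge2/3$ for $|w|\le1/2$. The maximum principle and Cauchy's estimate give $|\Psi'|\le3e^{\ell/2}$ on $\Xi$. Hence \eqref{E:wr} implies
\[
\Psi\le\ell^2(g')_-+\ell\big(3e^{\ell/2}|g|\big)^{1/2},
\]
which proves \eqref{E:int}. If $x_1=a$, then $\Psi(a)=0$. If $x_1>a$, then $g(a)\le0$ and $|B(a)/A(a)|\ge1/\ell$, so $\Psi(a)\le\ell(g(a))_-$. The endpoint $b$ is symmetric, and \eqref{E:bdy} follows.

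\emph{Step 4: General $\sigma$.}
Let $\sigma_n$ be the image of $\sigma$ under $r\mapsto\lceil nr\rceil/n$, and let $h_n$ be its weight from Step 2. Along a subsequence, the functions $r\mapsto h_n(\lceil nr\rceil/n)$ converge weakly in $L^2(|\sigma|)$ to some $h\in\cH$. The transforms of $h_n\sigma_n$ then converge to $V_h$ pointwise, and uniformly on $\Xi$ because they are $q$-Lipschitz. The first two derivatives of the transforms of $\sigma_n$ converge to $V'$ and $V''$. Thus \eqref{E:int} and \eqref{E:bdy} pass to the limit. At a local minimizer of $V$, the right-hand side of the relevant inequality vanishes. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T:loc}}\label{A:loc}
Apply Theorem \ref{T:rew} to the measure $\sigma(\cdot)=\E[L'(K_\mu(r);\omega)\mathbf 1\{r\in\cdot\}]$, whose transform is $V_\mu$. Put $\Gamma=\int U\,\mathrm d\mu\ge0$. For every probability measure $\nu$ on $\Xi$, convexity of the loss gives
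\begin{equation}\label{E:gap}
F_h(\mu)-F_h(\nu)\le\E\big[h(r)L'(K_\mu(r);\omega)(K_\mu(r)-K_\nu(r))\big]=\int U\,\mathrm d(\mu-\nu)\le\Gamma .
\end{equation}
Write $\cE(\mu)=\E[e_\mu(r)]$, where $e_\mu(r)\ge0$ is the conditional excess risk given $r$. For an optimal $\nu$,
\[
\cE(\mu)\le\E[he_\mu]\le\E[he_\nu]+\Gamma\le q\,\cE_*+\Gamma .
\]

For the alignment loss we use a pointwise form of the Kantorovich inequality. Let $R_\mu(r)=K_\mu(r)-\E[\gamma y\tilde y\mid r]$, so that $e_\mu=R_\mu^2/(2(1+\gamma))$. The number $s=(1+1/q)h(r)$ lies between $1+1/q$ and $1+q$, which are the roots of $s^2-4\kappa s+4\kappa$. The quadratic form $(s-1)R_\mu^2-sR_\mu R_\nu+\kappa R_\nu^2$ is therefore non-negative, that is,
\[
R_\mu^2-\kappa R_\nu^2\le(1+1/q)\,h\,R_\mu(R_\mu-R_\nu).
\]
Dividing by $2(1+\gamma)$, taking expectations, and using \eqref{E:gap} yields $\cE(\mu)\le\kappa\,\cE_*+\Gamma$.

It remains to bound $\Gamma$. If $\mu$ is stable, then \eqref{E:int} and \eqref{E:bdy} give $\Gamma=0$, which proves (i). The $N$-particle risk has the derivatives
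\[
\partial_iF=\frac{V'_\mu(\xi^i)}{N},\qquad \partial_i^2F=\frac{V_\mu''(\xi^i)}{N}+\frac{\E\big[L''(K_\mu(r);\omega)\,r^2e^{-2\xi^ir}\big]}{N^2}.
\]
At a local minimizer, an interior particle thus has $V_\mu'=0$ and $V_\mu''\ge-1/N$, while a boundary particle has $U=0$ by \eqref{E:bdy}. Hence $\Gamma\le\ell^2e^\ell/N$, which proves (ii).

For (iii), note that $|U'|\le q$ and $|V''_\mu|\le1$. Suppose that $x$ is not $\delta$-unstable. If $a+\delta<x<b-\delta$, then \eqref{E:int} gives $U(x)\le C\sqrt\delta$. If $x\le a+\delta$, then $V'_\mu(x)\ge-\delta$, so $V_\mu'(a)\ge-2\delta$ and $U(x)\le U(a)+q\delta\le C\delta$. The case $x\ge b-\delta$ is symmetric. At the unstable points we use $U\le q\ell$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T:alg}}\label{A:alg}
Equip $\R^N$ with the norm $\|\bm\xi\|^2=\frac1N\sum_i(\xi^i)^2$, and write $F(\bm\xi)$ for the risk of the empirical measure of $\bm\xi$. We may assume $\beta\ge4$. Let $n=\lceil1/\eta\rceil$, so that $1\le n\eta\le2$. Denote the maximal displacements by
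\[
\Lambda_k^i\df\max_{j\le k}|\xi_j^i-\xi_0^i|,\qquad\bm\Lambda_k=(\Lambda_k^i)_{i\le N}.
\]
The next two lemmas hold for every deterministic initial configuration. They are proved in Appendix \ref{S:B}.

\begin{lemma}\textsc{(Movement Decreases the Risk)}\label{L:desc}
We have
\[
\E\|\bm\Lambda_n\|^2\le8\,\E[F(\bm\xi_0)-F(\bm\xi_n)]+C\beta^{-1/2}.
\]
\end{lemma}

\begin{lemma}\textsc{(Unstable Particles Move)}\label{L:esc}
Let $0<\delta\le\min\{1,\ell/3\}$ and $H=\lceil3\delta^{-1}\log\beta\rceil$. If $\beta\delta^2$ exceeds a suitable absolute constant and $N\ge16H\beta$, then
\[
u_\delta(\mu_0)\le256\,\delta^{-2}\,\E\|\bm\Lambda_{Hn}\|^2 .
\]
\end{lemma}

Take $\delta=\epsilon^2\min\{1,\ell/3\}$ and $J=\lceil H\delta^{-2}\epsilon^{-1}\rceil$. The hypotheses of the theorem imply those of Lemma \ref{L:esc}. They also give
\begin{equation}\label{E:par}
JH\le C\epsilon^{-9}\log^2\beta,\qquad JH\beta^{-1/2}\le C\epsilon^{-9}\beta^{-10/21}\le C\epsilon,
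\end{equation}
and $k\ge JHn$. Divide the last $JHn$ iterations into $J$ windows with endpoints $k_p=k-(J-p)Hn$, where $0\le p\le J$. Each window consists of $H$ blocks of $n$ iterations, and the displacement over a window is at most the sum of the displacements over its blocks. The Markov property, the Cauchy--Schwarz inequality, and the two lemmas yield
\[
\E[u_\delta(\mu_{k_p})]\le256\,\delta^{-2}\Big(8H\,\E\big[F(\mu_{k_p})-F(\mu_{k_{p+1}})\big]+CH^2\beta^{-1/2}\Big).
\]
By \textbf{(A.2)}, any two values of $F$ differ by at most one. Averaging over $p$, we find an index $p<J$ with
\[
\E[u_\delta(\mu_{k_p})]\le C\delta^{-2}\big(H/J+H^2\beta^{-1/2}\big)\le C\epsilon .
\]
Theorem \ref{T:loc}(iii) gives $\E[\cE(\mu_{k_p})]\le q\,\cE_*+C\epsilon$. By Lemma \ref{L:desc}, each of the at most $JH$ remaining blocks increases the expected risk by at most $C\beta^{-1/2}$. In view of \eqref{E:par}, we conclude that $\E[\cE(\mu_k)]\le q\,\cE_*+C\epsilon$. Rescaling $\epsilon$ finishes the proof. For the alignment loss the same argument applies with $\kappa$. \hfill$\blacksquare$

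\subsection{Proof of Theorem \ref{T:low}}\label{A:low}
We may assume $q'\ge1$. We construct examples in which
\begin{equation}\label{E:trap}
V'_{\delta_b}(b)<0\qquad\text{and}\qquad\cE(\delta_b)>q'\cE(\nu)\ \text{ for some }\nu .
\end{equation}
This proves (i), and (ii) is deduced afterwards. In both examples $r$ takes a small value $r_0>0$ and the value $1$, with probabilities $p_0$ and $p_1$. Let
\[
q_0=\frac{r_0(e^\ell-1)}{e^{\ell r_0}-1},
\]
which tends to $q$ as $r_0\to0$.

\subsubsection{A general loss}
Choose the probabilities so that $p_1e^{-b}=(1-r_0)p_0r_0e^{-br_0}$. For $\theta\in(0,1)$, let
\[
L(k;\omega)=\theta\Big(\sqrt{(k-z_r)^2+\theta^2}-\theta\Big),\qquad z_1=e^{-a},\qquad z_{r_0}=e^{-br_0}-\sqrt\theta .
\]
This loss satisfies \textbf{(A.2)}, and $\cE=F$. As $\theta\to0$,
\begin{gather*}
\theta^{-1}V'_{\delta_b}(b)\to p_1e^{-b}-p_0r_0e^{-br_0}<0,\\
\frac{\cE(\delta_b)}{\cE(\delta_a)}\to\frac{p_1e^{-b}(e^\ell-1)}{p_0e^{-br_0}(e^{\ell r_0}-1)}=(1-r_0)q_0 .
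\end{gather*}
Taking first $r_0$ and then $\theta$ small gives \eqref{E:trap}.

\subsubsection{The alignment loss}
We work in the plane of functions on $\{r_0,1\}$, with the inner product induced by the law of $r$. Here $\cE(\mu)$ is proportional to the squared distance between $K_\mu$ and $f(r)=\E[\gamma y\tilde y\mid r]$. Let $D(r)=e^{-ar}-e^{-br}$ and $v(r)=re^{-br}$, and give $r$ a probability proportional to $1/(D(r)v(r))$. For small $r_0$ we have $p_1<1/2$. The two values of $D/v$ have ratio $q_0$, so the angle $\alpha$ between $D$ and $v$ satisfies $\cos^2\alpha=4q_0/(1+q_0)^2$.

Choose a unit vector $w$ with $\langle w,v\rangle<0<\langle w,D\rangle$ whose angle $\alpha'$ with $D$ is close to $\pi/2-\alpha$. Put $f=K_{\delta_b}+sw$ with $s>0$ small. Then $V'_{\delta_b}(b)=s\langle w,v\rangle/(1+\gamma)<0$. The orthogonal projection of $f$ onto the line $K_{\delta_b}+\R D$ equals $K_\nu$ for a mixture $\nu$ of $\delta_a$ and $\delta_b$, and $\cE(\delta_b)/\cE(\nu)=1/\sin^2\alpha'$. This ratio can be made arbitrarily close to $\kappa$, which gives \eqref{E:trap}. For small $s$ we also have $0<f(1)<f(r_0)$.

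To realize this example by a sample, take $n_0$ points in two groups with proportions tending to $t$ and $1-t$, where $2t(1-t)=p_1$. Place them at
\[
\bm x_i=\sqrt{r_0/2}\;\bm e_i+\sqrt{1-r_0}\;\mathbf 1\{i\text{ is in the second group}\}\,\bm e_{n_0+1}\in\R^{n_0+1}.
\]
The squared distances are $r_0$ within a group and $1$ across groups. If the mean labels of the groups tend to $m_1$ and $m_2$ as $n_0\to\infty$, then the limiting values of $\E[\gamma y\tilde y\mid r]$ at $1$ and $r_0$ are
\[
\gamma m_1m_2\qquad\text{and}\qquad\gamma\,\frac{t^2m_1^2+(1-t)^2m_2^2}{t^2+(1-t)^2}.
\]
Keep the first value equal to $f(1)$. The second equals $f(1)$ when $m_1=m_2$, and is unbounded as $m_2$ grows. It thus equals $f(r_0)$ for some $m_1,m_2>0$. By increasing $\gamma$ and rescaling, we may take $m_1,m_2<1$. The inequalities \eqref{E:trap} are strict, so they hold for large $n_0$.

\subsubsection{Exponential trapping}
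Write $V'_{\delta_b}(b)=-2g$. Fix $s\in(0,\min\{1,\ell\})$ with $s(2+\ell)\le g$ and $2s(1+\ell)\le\cE(\delta_b)-q'\cE_*$. Put $d_k^i=b-\xi_k^i$, and suppose that $d_0^i\le s/2$ for all $i$. Let $\tau_i$ be the first time at which $d_k^i>s$. Let $\tau$ be the first time $k$ at which more than $sN$ indices satisfy $\tau_i\le k$.

For $k<\tau$, the $1$-Wasserstein distance satisfies $W_1(\mu_k,\delta_b)\le s(1+\ell)$. By the Lipschitz bounds \eqref{E:lip} below, this implies $\cE(\mu_k)\ge q'\cE_*+s(1+\ell)$. If in addition $k<\tau_i$, it implies $V'_{\mu_k}(\xi_k^i)\le-g$. Now
\[
d_{k+1}^i\le\Big(d_k^i+\eta V'_{\mu_k}(\xi_k^i;\omega_k)-\sqrt{2\eta/\beta}\,\zeta_k^i\Big)_+ .
\]
Take $\lambda=g\beta/2$. On the event $k<\tau\wedge\tau_i$, Hoeffding's lemma and $\eta\le1/\beta$ give
\[
\E\big[e^{\lambda d^i_{k+1}}\mid\bm\xi_0,\dots,\bm\xi_k\big]\le1+e^{\lambda d_k^i}\exp\Big(-\lambda\eta g+\frac{\lambda^2\eta^2}2+\frac{\lambda^2\eta}\beta\Big)\le1+e^{\lambda d_k^i}.
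\]
Optional stopping yields $\Prob(\tau_i\le k\wedge\tau)\le(e^{\lambda s/2}+k)e^{-\lambda s}$. If $\tau\le k$, more than $sN$ of these events occur. By Markov's inequality, $\Prob(\tau\le k)\le2s^{-1}e^{-\lambda s/2}$ for all $k\le e^{\lambda s/2}$. Assertion (ii) follows for a sufficiently small $c$. \hfill$\blacksquare$

\section{Proofs of Auxiliary Results}\label{S:B}

\subsection{Proof of Lemma \ref{L:dec}}
Let $\mathcal C$ be the set of sums $f$, with exponents among those of $g$, such that $f_rg_r\ge0$ for all $r$ and $fg\ge0$ on $\Xi$. This is a closed convex cone in a finite-dimensional space, and it contains no line. Hence $g\in\mathcal C$ is a finite sum of generators of extreme rays.

Let $f$ be such a generator, with $m+1$ non-zero coefficients. Suppose that it has at most $m-1$ zeros in $\Xi$. The sums that use the same $m+1$ exponents and vanish at these zeros, with at least the same multiplicities, form a space of dimension at least two. Choose an element $\tilde f$ of this space that is not proportional to $f$. The ratio $\tilde f/f$ is bounded on $\Xi$, so $f\pm t\tilde f\in\mathcal C$ for small $t>0$. This contradicts extremality. Thus $f$ is elementary. \hfill$\blacksquare$

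\subsection{Proof of Lemma \ref{L:det}}
Identity \eqref{E:exp} is the expansion of the determinant along the row of $x$, combined with
\[
\Delta(Z\cup\{x\})=\Delta(Z)P_Z(x),\qquad\Delta(R)=(-1)^l\Delta(R^l)\prod_{k\ne l}(r_k-r_l).
\]

For (ii), let $t_0<\dots<t_m$ and $r_0=0$. Subtracting consecutive rows gives
\[
\det\big(e^{-t_jr_l}\big)_{j,l=0}^m=(-1)^m\prod_{l=1}^mr_l\int_{t_0}^{t_1}\!\!\cdots\!\int_{t_{m-1}}^{t_m}\det\big(e^{-s_jr_l}\big)_{j,l=1}^m\,\mathrm ds_m\cdots\mathrm ds_1 .
\]
This is \eqref{E:branch}, where $\nu_T$ has the non-negative density $m!\,\Delta(S)/\Delta(T)$. The same row operations on the Vandermonde matrix show that this density integrates to one.

For (iii), note that translating $S$ by $t$ gives $I(S+t;R)=e^{-t\Sigma R}I(S;R)$. We translate $s$ to the origin, apply (ii) with the two arguments exchanged, and translate back:
\[
I(S\cup\{s\};R)=\int e^{-s(\Sigma R-\Sigma R')}\,I(S;R')\,\nu_R(\mathrm dR').
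\]
Since $R'\prec R$, we have $\Sigma R-\Sigma R'\in[\min R,\max R]$. By induction on $|R|$, we have $I(S;R')>0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L:sharp}}
By continuity we may assume that all points of $Z$ and $T$ are distinct. For $S=\{s_1<\dots<s_m\}\subset\Xi$, Lemma \ref{L:det}(iii) provides a probability measure $\pi_S$ on $\Xi$ such that
\[
\phi_S(u)\df\frac{I(S;Q\cup\{u\})}{I(S;Q\cup\{0\})}=\int e^{-ux}\pi_S(\mathrm dx).
\]
Apply \eqref{E:exp} with $Q$ and $S$ in the roles of $Z$ and $R$. It shows that $P_Q(u)\phi_S(u)=\sum_j\alpha_je^{-s_ju}$ with $(-1)^{j-1}\alpha_j>0$. In the sense of distributions,
\begin{equation}\label{E:ode}
\prod_{r\in Q}(\partial_x-r)\,\pi_S=\sum_{j=1}^m\alpha_j\delta_{s_j}.
\end{equation}
If $m=1$, then $\pi_S=\delta_{s_1}$. If $m\ge2$, then \eqref{E:ode} shows that $\pi_S$ has a piecewise smooth density, again denoted by $\pi_S$, whose derivatives of order less than $m-2$ are continuous. It is an exponential B-spline with knots $S$.

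\emph{Step 1: Likelihood ratio order.}
Let $m\ge2$. Obtain $S'$ from $S$ by replacing $s_j$ with a point $s'>s_j$ that is not in $S$. We claim that, for $x<y$ outside $S\cup\{s'\}$,
\begin{equation}\label{E:mlr}
\Omega(x,y)\df\pi_S(x)\pi_{S'}(y)-\pi_S(y)\pi_{S'}(x)\ge0 .
\end{equation}
Otherwise, there is $\lambda>0$ such that $w=\pi_S-\lambda\pi_{S'}$ satisfies $w(x)<0<w(y)$.

If a compactly supported function $w$ takes alternating signs at $k$ points, then $(\partial_x-r)w=e^{rx}\partial_x(e^{-rx}w)$ takes alternating signs at $k+1$ points, beginning with the same sign. This follows by considering the increments of $e^{-rx}w$ before, between, and after the $k$ points. We apply this observation once for each $r\in Q$. In the last application a step function is differentiated, and the signs are those of its jumps.

We conclude that $\prod_{r\in Q}(\partial_x-r)w$ has $m+1$ atoms of alternating signs, the first being negative. By \eqref{E:ode}, these atoms occupy all the points of $S\cup\{s'\}$. The $j$-th of these points is $s_j$, so its mass has the sign $(-1)^j$. But this mass is $\alpha_j$, which has the opposite sign. This proves \eqref{E:mlr}.

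\emph{Step 2: Monotonicity.}
For $S$ and $S'$ as in Step 1,
\[
\phi_S'(u)\phi_{S'}(u)-\phi_S(u)\phi_{S'}'(u)=\iint_{x<y}(y-x)e^{-u(x+y)}\Omega(x,y)\,\mathrm dx\,\mathrm dy\ge0 .
\]
Moving one point at a time, starting with the largest, we obtain
\begin{equation}\label{E:mono}
\phi_S/\phi_{S'}\ \text{ is non-decreasing whenever }s_j\le s_j'\text{ for all }j .
\end{equation}
For $m=1$ this is immediate.

Let $\pi_-,\phi_-$ correspond to $T\setminus\{t_m\}$, and let $\pi_+,\phi_+$ correspond to $T\setminus\{t_0\}$. Define
\[
\phi(u)=\frac{I(T;Q\cup\{u,0\})}{I(T;Q\cup\{0,0\})}.
\]
By \eqref{E:branch}, $\phi$ is a mixture of functions $\phi_S$ with $S\prec T$. It follows from \eqref{E:mono} that the four ratios
\begin{equation}\label{E:four}
\phi/\phi_+,\qquad\phi_-/\phi,\qquad\phi_Z/\phi_+,\qquad\phi_-/\phi_Z
\end{equation}
are non-decreasing. Each of them equals one at $u=0$.

\emph{Step 3: The values at $u=1$.}
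We show that
\begin{equation}\label{E:one}
\phi(1)\le q\,\phi_+(1),\qquad\phi_-(1)\le q\,\phi(1).
\end{equation}
Both $uP_Q(u)\phi(u)$ and $P_Q(u)(\phi_-(u)-\phi_+(u))$ are non-zero combinations of the $m+1$ functions $e^{-t_ju}$. Both vanish at the $m$ points of $Q\cup\{0\}$, so they are proportional. Since $\phi(0)=1$,
\[
\phi(u)=\frac{\phi_-(u)-\phi_+(u)}{u\,M},\qquad M\df\int x\,(\pi_+-\pi_-)(\mathrm dx)\ne0 .
\]
For $x<y$ in $\Xi$ we have
\begin{equation}\label{E:chord}
q^{-1}(y-x)e^{-x}\le e^{-x}-e^{-y}\le q\,(y-x)e^{-y}.
\end{equation}
The upper bound holds because $(e^t-1)/t$ is increasing. The lower bound holds because $(1-e^{-t})/t$ is decreasing and $(1-e^{-\ell})(e^\ell-1)=4\sinh^2(\ell/2)\ge\ell^2$. When $m=1$, the inequalities \eqref{E:chord} with $x=t_0$ and $y=t_1$ are exactly \eqref{E:one}.

Let $m\ge2$. The knots of $\pi_+$ arise from those of $\pi_-$ by replacing $t_0$ with $t_m$, so Step 1 applies to this pair. With the corresponding $\Omega\ge0$,
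\[
M=\iint_{x<y}(y-x)\,\Omega,\qquad M\phi(1)=\iint_{x<y}(e^{-x}-e^{-y})\,\Omega .
\]
In particular $M>0$. By \eqref{E:mlr}, $\Omega(x,y)$ vanishes when $\pi_+(y)=0$ or $\pi_-(x)=0$. The $y$-marginal and the $x$-marginal of $(y-x)_+\Omega$ are therefore $\psi_+\pi_+$ and $\psi_-\pi_-$, where
\begin{align*}
\psi_+(y)&=\int(y-x)_+\Big(\pi_-(x)-\frac{\pi_-(y)}{\pi_+(y)}\,\pi_+(x)\Big)_+\mathrm dx,\\
\psi_-(x)&=\int(y-x)_+\Big(\pi_+(y)-\frac{\pi_+(x)}{\pi_-(x)}\,\pi_-(y)\Big)_+\mathrm dy .
\end{align*}
Again by \eqref{E:mlr}, $\psi_+$ is non-decreasing on $\{\pi_+>0\}$ and $\psi_-$ is non-increasing on $\{\pi_->0\}$, the knots being excluded. Combining \eqref{E:chord} with Chebyshev's inequality for monotone functions gives
\begin{align*}
M\phi(1)&\le q\int e^{-y}\psi_+(y)\pi_+(y)\,\mathrm dy\le qM\phi_+(1),\\
M\phi(1)&\ge q^{-1}\int e^{-x}\psi_-(x)\pi_-(x)\,\mathrm dx\ge q^{-1}M\phi_-(1).
\end{align*}
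This proves \eqref{E:one}.

\emph{Step 4: Conclusion.}
By \eqref{E:one}, the first two ratios in \eqref{E:four} take values in $[1,q]$ on $[0,1]$. The function $\rho$ is a positive multiple of $\phi/\phi_Z$. For $0\le u<v\le1$, the monotonicity of the last two ratios in \eqref{E:four} gives
\[
\frac{\rho(v)}{\rho(u)}\le\frac{(\phi/\phi_+)(v)}{(\phi/\phi_+)(u)}\le q,\qquad
\frac{\rho(u)}{\rho(v)}\le\frac{(\phi_-/\phi)(v)}{(\phi_-/\phi)(u)}\le q .
\]
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L:desc}}
Assumptions \textbf{(A.1)}--\textbf{(A.2)} give, for all $j\ge0$ and $x\in\Xi$,
\begin{equation}\label{E:lip}
\begin{gathered}
|V_\mu^{(j)}(x;\omega)|\le1,\qquad|V^{(j)}_\mu(x;\omega)-V^{(j)}_\nu(x;\omega)|\le\|K_\mu-K_\nu\|_\infty,\\
|F(\mu)-F(\nu)|\le\|K_\mu-K_\nu\|_\infty\le W_1(\mu,\nu),
\end{gathered}
\end{equation}
where the supremum norm is taken over $r\in[0,1]$. For the normalized inner product on $\R^N$, the gradient of $F(\bm\xi)$ is the vector $\bm v(\bm\xi)$ with coordinates $V_\mu'(\xi^i)$, where $\mu$ is the empirical measure of $\bm\xi$. By \eqref{E:lip}, $F$ is $1$-Lipschitz and $\bm v$ is $2$-Lipschitz. We rewrite \eqref{E:alg} as
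\begin{equation}\label{E:mart}
\xi_{j+1}^i=\Pi\big(\xi_j^i-\eta v^i(\bm\xi_j)+M^i_{j+1}-M^i_j\big).
\end{equation}
Here $M^i$ is a martingale with $M_0^i=0$ and $\E(M_n^i)^2\le n(\eta^2+2\eta/\beta)\le6/\beta$.

Compare \eqref{E:mart} with the noiseless iteration $\bm y_{j+1}=\Pi(\bm y_j-\eta\bm v(\bm y_j))$, where $\bm y_0=\bm\xi_0$. Since $\Pi$ is monotone and $1$-Lipschitz,
\[
\big(\Pi(x+\alpha)-\Pi(y+\alpha')\big)_+\le\big((x-y)_++\alpha-\alpha'\big)_+ .
\]
By induction, the distance between two projected sequences with a common starting point is at most the largest absolute sum of consecutive differences of their increments. Let $e_j^i=\max_{l\le j}|\xi_l^i-y_l^i|$ and $M_*^i=\max_{l\le n}|M_l^i|$. It follows that
\[
\|\bm e_j\|\le2\|\bm M_*\|+2\eta\sum_{l<j}\|\bm e_l\|\qquad(j\le n).
\]
The inequalities of Gr\"onwall and Doob give $\E\|\bm e_n\|^2\le C/\beta$.

The projection satisfies $\langle\bm v(\bm y_j),\bm y_{j+1}-\bm y_j\rangle\le-\|\bm y_{j+1}-\bm y_j\|^2/\eta$. As $\bm v$ is $2$-Lipschitz and $\eta\le1/2$, we get $\|\bm y_{j+1}-\bm y_j\|^2\le2\eta\,(F(\bm y_j)-F(\bm y_{j+1}))$. Hence
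\[
\Big(\sum_{j<n}\|\bm y_{j+1}-\bm y_j\|\Big)^2\le4\big(F(\bm y_0)-F(\bm y_n)\big)\le4\big(F(\bm\xi_0)-F(\bm\xi_n)\big)+4\|\bm e_n\| .
\]
Finally, $\|\bm\Lambda_n\|\le\|\bm e_n\|+\sum_{j<n}\|\bm y_{j+1}-\bm y_j\|$. Squaring and taking expectations proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L:esc}}
Suppose that $x=\xi_0^i$ is $\delta$-unstable for $\mu_0$. We prove that the event
\[
\mathcal S=\big\{\Lambda_{Hn}^i\le\delta/8,\ \ \|\bm\Lambda_{Hn}\|\le\delta/8\big\}
\]
has probability at most $1/2$. This gives $\delta^2/128\le\E[(\Lambda_{Hn}^i)^2+\|\bm\Lambda_{Hn}\|^2]$. The lemma then follows by summing over the unstable particles and dividing by $N$.

\subsubsection{Cases (a) and (b)}
By symmetry it suffices to treat (a). On $\mathcal S$ we have $v^i(\bm\xi_j)\ge3\delta/4$ and $\xi^i_j>a$ for all $j\le n$. In particular, the projection never moves this particle to the right. From \eqref{E:mart},
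\[
-\delta/8\le\xi_n^i-x\le-3\delta/4+M_n^i .
\]
Chebyshev's inequality gives $\Prob(\mathcal S)\le16/(\beta\delta^2)\le1/2$.

\subsubsection{Case (c)}
We first remove the influence of particle $i$ on the potential. Consider the modified chain in which all $N$ particles are updated by \eqref{E:alg} with $\mu_j$ replaced by
\[
\tilde\mu_j=\frac1N\Big(\delta_x+\sum_{l\ne i}\delta_{\xi_j^l}\Big).
\]
For a given configuration and observation, \eqref{E:lip} shows that each coordinate of the gradient changes by at most $1/N$. Before projection, the two updates are Gaussian with covariance $(2\eta/\beta)\mathrm{Id}$, so their Kullback--Leibler divergence is at most $\eta\beta/(4N)$. By the chain rule and the data processing inequality, the laws of the two paths up to time $Hn$ have divergence at most $H\beta/(2N)$. By Pinsker's inequality, their total variation distance is at most $1/8$. It thus suffices to show that $\Prob(\mathcal S)\le3/8$ for the modified chain, which we consider from now on.

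Put $a_j=V''_{\tilde\mu_j}(x;\omega_j)$ and $t=(H-1)n\eta$, so that $t\ge2\delta^{-1}\log\beta\ge1$. Define
\[
\mathcal D=\Big\{\eta\sum_{j=n}^{Hn-1}a_j\le-\tfrac34\delta t\Big\}.
\]
This event does not depend on the Gaussian noise of particle $i$. On $\mathcal S$, the conditional means $V''_{\tilde\mu_j}(x)$ of the $a_j$ are at most $-7\delta/8$. The martingale sum $\eta\sum_{j=n}^{Hn-1}(a_j-V''_{\tilde\mu_j}(x))$ has variance at most $\eta t$. Hence $\Prob(\mathcal S\setminus\mathcal D)\le64/(\beta\delta^2)$.

Let $G=n^{-1/2}\sum_{j<n}\zeta_j^i$. Condition on all observations, on the noise of the other particles, on $\zeta_j^i$ for $j\ge n$, and on $\zeta_j^i-G/\sqrt n$ for $j<n$. This fixes $\mathcal D$ and the measures $\tilde\mu_j$, while $G$ remains standard Gaussian. Suppose that $\mathcal D$ holds, and that two values $G_1>G_2$ both keep particle $i$ within $\delta/8$ of $x$ up to time $Hn$. Both trajectories stay in the interior of $\Xi$, so the projection is inactive. By the mean value theorem and \eqref{E:lip}, their difference $d_j$ satisfies $d_0=0$ and
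\[
d_{j+1}=(1-\eta b_j)\,d_j+\sqrt{\frac{2\eta}{\beta n}}\,(G_1-G_2)\,\mathbf 1\{j<n\},\qquad|b_j|\le1,\qquad b_j\le a_j+\delta/8 .
\]
We use the inequality $1-s\ge e^{-s-s^2}$ for $|s|\le1/2$. The first $n$ steps give $d_n\ge e^{-3}\beta^{-1/2}(G_1-G_2)$. Since $\eta\le\delta/8$, the remaining steps give
\[
d_{Hn}\ge d_n\exp\big(\tfrac58\delta t-\eta t\big)\ge d_ne^{\delta t/2}\ge\beta d_n .
\]
But $d_{Hn}\le1$, so $G_1-G_2\le e^3\beta^{-1/2}$. The values of $G$ for which $\mathcal S$ occurs therefore lie in an interval of this length, and $\Prob(\mathcal S\cap\mathcal D)\le e^3\beta^{-1/2}$. Altogether,
\[
\Prob(\mathcal S)\le\frac{64}{\beta\delta^2}+\frac{e^3}{\sqrt\beta}\le\frac38
\]
once $\beta\delta^2$ is large enough. \hfill$\blacksquare$

\end{document}
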